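# On the reverse Sudakov inequality in minimal mean width position

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note determines how far Sudakov's inequality can be from an equality for a convex body in minimal mean width position. We prove that in dimension $n$ the loss, at the most favourable scale, is at most of order $\ln\ln n$, and we construct a body for which it is that large. The lower bound for covering numbers comes from a logarithmic improvement of Dudley's inequality for the minimal mean width.

For a convex body $K\subset\mathbb R^n$, let $\ell^*(K)\approx\sqrt n\,M^*(K)$ be its Gaussian mean width. Let $e_k(K)$ be the least radius for which $2^{k-1}$ Euclidean balls cover $K$, and put $S(K)=\sup_k\sqrt k\,e_k(K)$. The inequalities of Sudakov and Dudley say that

$$c\,S(K)\le \ell^*(K)\le C\sum_{k=1}^n\frac{e_k(K)}{\sqrt k}. \tag{1.1}$$

Litvak, Milman, Pajor and Tomczak-Jaegermann [LMPT] studied symmetric bodies for which the left inequality is essentially sharp. They showed, among other things, that all sections of a suitable codimension of such a body have large diameter. One may ask how restrictive their hypothesis is.

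In an arbitrary position $\ell^*(K)/S(K)$ can be of order $\ln n$. We therefore consider $\ell_{\min}(K)$, the least value of $\ell^*$ over volume preserving linear images of $K$. The classical $MM^*$-estimate (see [P]) bounds $\ell_{\min}(K)/S(K)$ by $C\ln n$. The best earlier bound that we know of is $C\sqrt{\ln n}$. It follows from the optimal reverse Urysohn inequality of Paouris and Pathak [PP] and Bizeul [Bi], and the cross-polytope shows that volume alone cannot give more. Estimates of a different kind, measuring how far the minimal mean width position is from an $M$-position, appear in [MPS] and [Br].

After the preliminaries of Section 2, we prove in Section 3 an auxiliary estimate for the low Hermite coefficients of a convex function. In Section 4 it is applied to the metric projection of a Gaussian vector onto a suitable linear image of $K$. In Section 5 we control the high coefficients of this projection by passing to a skeleton of the body. This gives our main inequality: for every convex body $K\subset\mathbb R^n$,

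$$\ell_{\min}(K)\le C\sum_{k=1}^n\frac{e_k(K)}{\sqrt k\,\ln(en/k)}. \tag{1.2}$$

In Section 6 we deduce that, for $n\ge3$, every convex body in minimal mean width position satisfies

$$\ell^*(K)\le C\,(\ln\ln n)\,S(K). \tag{1.3}$$

This covers all bodies with an irreducible group of orthogonal symmetries. For symmetric bodies in this position, the entropy number responsible for (1.3) can be found at an index $k\ge n^{1-\varepsilon}$, at the price of a constant depending on $\varepsilon$, and a lower bound for diameters of sections follows. Section 7 presents a polytope showing that the order $\ln\ln n$ in (1.3) and the order of the logarithmic weight in (1.2) are best possible.

## 2 Notation and preliminaries

The space $\mathbb R^n$ carries its standard inner product, with norm $|\cdot|$ and unit ball $B_2^n$. For matrices, $\|\cdot\|$ and $\|\cdot\|_{HS}$ are the operator and Hilbert–Schmidt norms. The letters $c,C$ stand for positive absolute constants which may change from line to line, while $c_\varepsilon,C_\varepsilon$ depend on $\varepsilon$ only.

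Convex bodies are compact and have interior points, and symmetric means $K=-K$. We write $h_K$ for the support function and $R(K)=\max_{x\in K}|x|$. With $g$ a standard Gaussian vector, set

$$\ell^*(K)=\mathbb E\,h_K(g),\qquad M^*(K)=\frac{\ell^*(K)}{\mathbb E|g|},\qquad \ell_{\min}(K)=\inf_{|\det A|=1}\ell^*(AK).$$

Urysohn's inequality gives $\ell_{\min}(K)>0$. The body is in *minimal mean width position* if $\ell^*(K)=\ell_{\min}(K)$.

This is the case whenever the orthogonal symmetries of $K$ act irreducibly (cf. [GM]). Indeed, the symmetric part of $\mathbb E\,\nabla h_K(g)\otimes g$ commutes with them and has trace $\ell^*(K)$, so it equals $(\ell^*(K)/n)\,\mathrm{Id}$. Hence, for positive definite $A$ of determinant one,

$$\ell^*(AK)\ge\mathbb E\langle\nabla h_K(g),Ag\rangle=\ell^*(K)\,\frac{\operatorname{tr}A}{n}\ge\ell^*(K).$$

Let $N(K,tB_2^n)$ be the least number of balls of radius $t$ whose union contains $K$, and let

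$$e_k(K)=\min\{t\ \mid\ N(K,tB_2^n)\le2^{k-1}\}.$$

These numbers do not increase when a linear contraction is applied to $K$. For symmetric $K$ we have $e_1(K)=R(K)$, and comparison of volumes, together with John's theorem, gives

$$e_k(K)\le6\cdot2^{-k/n}e_n(K)\quad(k\ge n),\qquad\qquad \ell_{\min}(K)\le2n\,e_n(K). \tag{2.1}$$

We shall need Schütt's estimate [Sch] for the unit ball of $\ell_1^n$:

$$e_k(B_1^n)\le C\sqrt{\ln(en/k)/k},\qquad1\le k\le n. \tag{2.2}$$

Sudakov's inequality will be used in the following form (see [P]).

**Theorem 2.1** *There is an absolute constant $C_0\ge1$ such that $\sqrt k\,e_k(K)\le C_0\,\ell^*(K)$ for every convex body $K$ and every $k\ge1$.*

For symmetric $K$, let $c_k(K)$ be the least radius of a central section of codimension $k-1$. In [LMPT] the number $c_{k+1}(K)$ is called the $k$-diameter. The first inequality below is due to Carl [C], and the second is the lower $M^*$-estimate in the form of [PT].

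**Theorem 2.2** *For every symmetric convex body $K\subset\mathbb R^n$ and $1\le k\le n$,*

$$k\,e_k(K)\le C\max_{j\le k}\,j\,c_j(K)\qquad\text{and}\qquad\sqrt k\,c_k(K)\le C\,\ell^*(K).$$

The nearest point map onto a compact convex set $L$ is denoted by $\Pi_L$. It is $1$-Lipschitz and is the gradient of a convex function. Thus its Jacobian, defined almost everywhere, is symmetric with spectrum in $[0,1]$.

Expectations and norms $\|\cdot\|_p$ of functions refer to the standard Gaussian measure. Let $H_j$ be the orthonormal Hermite polynomials in one variable. Hypercontractivity gives $\|H_j\|_3\le2^{j/2}$. For a scalar or vector valued $Y\in L_2$, write $Y^{(j)}$ for its Hermite component of total degree $j$, and

$$Y_{<q}=\sum_{j<q}Y^{(j)},\qquad Y_{\ge q}=Y-Y_{<q}.$$

If $Y$ has a weak gradient in $L_2$, then

$$\mathbb E\,\nabla Y=\mathbb E\,Y\otimes g,\qquad\qquad\mathbb E\|\nabla Y\|_{HS}^2=\sum_jj\,\|Y^{(j)}\|_2^2. \tag{2.3}$$

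The second identity contains the Poincaré inequality, as well as the bound $q\|Y_{\ge q}\|_2^2\le\mathbb E\|\nabla Y\|^2_{HS}$. Finally, the operator

$$U_\rho f(x)=\mathbb E f\big(\rho x+\sqrt{1-\rho^2}\,g\big),\qquad 0<\rho<1,$$

multiplies $f^{(j)}$ by $\rho^j$ and preserves convexity.

## 3 On the Hermite expansion of a convex function

A monotone Boolean function with small influences has little weight in low degrees ([Ta], [BKS]). Estimates of this type were applied to norms in [Ti] and [PTV], and directional influences of convex sets were studied in [DNS]. We need a statement for convex functions which does not refer to a basis. Put

$$V(f)=\sum_{j\ge2}16^{-j}\|f^{(j)}\|_2^2.$$

**Theorem 3.1** *Let $f:\mathbb R^n\to\mathbb R$ be convex with Lipschitz gradient. Assume that $\|\langle\nabla f,v\rangle\|_2\le s$ for every unit vector $v$. Then*

$$V(f)\le\big(s\cdot\operatorname{Var}f\cdot\mathbb E\Delta f\big)^{1/2}.$$

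**Remark.** The proof exposes one direction at a time, always the most influential one. Such a rule is familiar from regularity lemmas for polynomials [DSTW]. Its use here was suggested by the maximum adjacency orderings of [Q].

**Proof:** For a unit vector $v$, let $\mathbb E_v$ denote Gaussian averaging in the direction $v$, and set

$$I(f)=\max_{|v|=1}\|f-\mathbb E_vf\|_2 .$$

The maximum exists because $v\mapsto\mathbb E_vf$ is continuous in $L_2$. In dimension zero we put $I=0$. The functional $I$ is a seminorm dominated by $\|\cdot\|_2$. Define

$$\Phi_t(f)=\min\{\|f-\varphi\|_2^2\ \mid\ I(\varphi)\le t\},\qquad\Psi(f)=\int_0^\infty\Phi_t(f)\,dt .$$

Clearly $\Phi_t(f)\le\operatorname{Var}f$, and $\Phi_t(f)=0$ for $t\ge I(f)$. The one-dimensional Poincaré inequality gives $I(f)\le s$, so $\Psi(f)\le s\operatorname{Var}f$. It is therefore enough to show that, for every $a>0$ and every convex $f$ with Lipschitz gradient,

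$$V(f)\le\frac a2\,\mathbb E\Delta f+\frac1{2a}\,\Psi(f). \tag{3.1}$$

We use induction on $n$, the case $n=0$ being trivial. Choose $v$ with $r:=\|f-\mathbb E_vf\|_2=I(f)$, and let $\rho=1/4$. For $x\in\mathbb R$ and $y\in v^\perp$ expand

$$f(xv+y)=\sum_{j\ge0}H_j(x)f_j(y),\qquad\text{so that}\qquad r^2=\sum_{j\ge1}\|f_j\|_2^2.$$

Let $f^x=\sum_j\rho^jH_j(x)f_j$. This function on $v^\perp$ is obtained by applying $U_\rho$ in the variable $x$ alone and then fixing $x$. It is convex with Lipschitz gradient. With $x$ standard Gaussian and $m=\mathbb E\,\partial_v^2f\ge0$, we have

$$\mathbb E_x\mathbb E\Delta f^x=\mathbb E\Delta f-m. \tag{3.2}$$

We first show that $\Psi$ decreases. Suppose $I(\varphi)\le t$, and regard $\varphi_0=\mathbb E_v\varphi$ as a function on $v^\perp$. Averages in orthogonal directions commute, so $I(\varphi_0)\le t$. For the same reason $I(f_0)\le r$. Since $\|\varphi-\varphi_0\|_2\le t$,

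$$\|f-\varphi\|_2^2=\|f_0-\varphi_0\|_2^2+\|(f-f_0)-(\varphi-\varphi_0)\|_2^2\ge\Phi_t(f_0)+(r-t)_+^2 .$$

Minimizing over $\varphi$ and integrating in $t$, we get $\Psi(f_0)\le\Psi(f)-r^3/3$.

The function $\xi_x=f^x-f_0$ has mean zero in $x$, and

$$\mathbb E_x\|\xi_x\|_2^2\le\frac{r^2}{16},\qquad\big(\mathbb E_x\|\xi_x\|_2^3\big)^{1/3}\le\sum_{j\ge1}(\sqrt2\rho)^j\|f_j\|_2\le\frac r{\sqrt7}.$$

For $t\le r$, approximating $f^x$ by the minimizer in $\Phi_t(f_0)$ gives

$$\mathbb E_x\Phi_t(f^x)\le\Phi_t(f_0)+\mathbb E_x\|\xi_x\|_2^2.$$

For $t>r$, the function $f_0$ itself is admissible, so $\Phi_t(f^x)\le\|\xi_x\|_2^2$. Moreover, $\Phi_t(f^x)=0$ once $t\ge r+\|\xi_x\|_2$. As $1/16+7^{-3/2}<1/6$, it follows that

$$\mathbb E_x\Psi(f^x)\le\Psi(f_0)+r\,\mathbb E_x\|\xi_x\|_2^2+\mathbb E_x\|\xi_x\|_2^3\le\Psi(f)-\frac{r^3}6. \tag{3.3}$$

Next we estimate $b=V(f)-\mathbb E_xV(f^x)$. Let $u=U_\rho f$, and expand $u$ in products of Hermite polynomials, of degree $j$ in $x$ and total degree $i$ in $y$. Then $V(f)$ is the sum of the squared coefficients with $i+j\ge2$, and $\mathbb E_xV(f^x)$ is the sum of those with $i\ge2$. Thus $b$ collects the terms with $i=0$, $j\ge2$ and those with $i=1$, $j\ge1$.

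Consider the positive semidefinite matrix

$$J(x)=\mathbb E_y\nabla^2u(xv+y).$$

The same squared coefficients enter $\mathbb E_x|J(x)v|^2$, with weights $j(j-1)$ and $j$ respectively. By positivity,

$$|Jv|^2\le\|J\|\langle Jv,v\rangle\le\|J\|^{3/2}\langle Jv,v\rangle^{1/2}.$$

Since $\mathbb E_x\langle Jv,v\rangle=m/16$, we obtain

$$b\le\mathbb E_x|Jv|^2\le\tfrac14\big(m\,\mathbb E_x\|J\|^3\big)^{1/2}. \tag{3.4}$$

Write $J(x)=\sum_lH_l(x)J_l$, where

$$J_l=\rho^{l+2}\,\mathbb E\big[H_l(\langle g,v\rangle)\,\nabla^2f^{(l+2)}(g)\big].$$

If $l\ge1$, we may replace $f$ here by $f-\mathbb E_vf$. The Cauchy–Schwarz inequality and two applications of (2.3) then give $\|J_l\|_{HS}\le(l+2)\rho^{l+2}r$. If $l=0$, then for every unit vector $z$,

$$\langle J_0z,z\rangle=\sqrt2\rho^2\,\mathbb E\big[(f-\mathbb E_zf)\,H_2(\langle g,z\rangle)\big]\le2\rho^2r,$$

by the choice of $v$. Consequently

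$$\big(\mathbb E_x\|J\|^3\big)^{1/3}\le\frac r{16}\sum_{l\ge0}(l+2)(\sqrt2/4)^l\le r.$$

Now (3.4) yields

$$b\le\frac14\sqrt{mr^3}\le\frac{am}2+\frac{r^3}{12a}.$$

Apply the induction hypothesis to $f^x$, average over $x$, and add the last inequality. In view of (3.2) and (3.3), the result is (3.1). □

## 4 Regularizing the minimal mean width

Throughout this section $K\subset\mathbb R^n$ is a symmetric convex body, and

$$w=\ell_{\min}(K),\qquad\tau=w/n.$$

For a symmetric convex body $L$ and $\sigma>0$, consider the even convex function

$$F_{L,\sigma}(x)=\max_{y\in L}\Big(\langle x,y\rangle-\frac{|y|^2}{2\sigma}\Big).$$

The unique maximizer is $X(x)=\Pi_L(\sigma x)=\nabla F_{L,\sigma}(x)$. Put $D=\nabla^2F_{L,\sigma}$ and $\theta(x)=x-X(x)/\sigma$. The maps $X$ and $\theta$ are odd, and

$$0\le D\le\sigma\,\mathrm{Id},\qquad\qquad\langle\theta,y-X\rangle\le0\quad\text{for all }y\in L. \tag{4.1}$$

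Pathak and Zhivotovskiy [PZ] represent $\ell^*(L)$ as the integral of the derivative of $\mathbb EF_{L,\sigma}$ in $\sigma$. We use the same device, but let the position of the body depend on $\sigma$. Define

$$W(\sigma)=\min_A\big(\mathbb EF_{AK,\sigma}-\tau\ln|\det A|\big),$$

where $A$ runs over invertible matrices with $\|A\|\le1$. Both terms are non-negative and the second tends to infinity as $A$ degenerates, so the minimum is attained. For each $\sigma$ we fix a minimizer $A$. In the rest of this section $L=AK$ and $F=F_{L,\sigma}$, the maps $X,D,\theta$ correspond to this body, and $\delta=\|X\|_2$.

**Lemma 4.1** *The function $W$ is non-decreasing and Lipschitz, $W(0+)=0$, and $W(\sigma)\ge w-R(K)^2/(2\sigma)$. For almost every $\sigma$,*

$$\sigma W'(\sigma)=\frac{\delta^2}{2\sigma}. \tag{4.2}$$

*Moreover, for every $\sigma$,*

$$\delta^2\le\mathbb E\|D\|_{HS}^2\le\sigma\,\mathbb E\operatorname{tr}D\le2\sigma W(\sigma). \tag{4.3}$$

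**Proof:** For fixed $A$, the function $\sigma\mapsto\mathbb EF_{AK,\sigma}$ vanishes at $0+$ and has derivative

$$\frac{\mathbb E|\Pi_{AK}(\sigma g)|^2}{2\sigma^2}\in[0,n/2].$$

So $W$ is non-decreasing and Lipschitz, and $W(\sigma)\le n\sigma/2$. The function corresponding to the minimizer at $\sigma$ touches $W$ from above there. This gives (4.2) wherever $W$ is differentiable.

The lower bound follows from $F_{AK,\sigma}\ge h_{AK}-R(K)^2/(2\sigma)$ and

$$\ell^*(AK)\ge w|\det A|^{1/n}\ge w+\tau\ln|\det A|.$$

The first two inequalities in (4.3) come from (2.3) and (4.1). Taking $y=0$ in (4.1) gives $|X|^2/\sigma\le\langle x,X\rangle$, whence $\langle x,X\rangle\le2F(x)$. Therefore $\mathbb E\operatorname{tr}D=\mathbb E\langle g,X\rangle\le2W(\sigma)$. □

We shall work under the assumption

$$\sqrt k\,e_k(K)\le C_0\,w\ln(en/k),\qquad1\le k\le n. \tag{4.4}$$

By Theorem 2.1 it holds in minimal mean width position. We will see that (1.2) is immediate when it fails.

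**Theorem 4.2** *Assume (4.4). Let $\sigma\ge\tau$ satisfy $W(\sigma)\le w$, and let $q=1+\lfloor\frac1{28}\ln(\sigma/\tau)\rfloor$. Then*

$$\|X_{<q}\|_2^2\le C\,(\tau/\sigma)^{1/8}\,\sigma w .$$

**Proof:** Put $\eta=\tau/\sigma$. By (4.3) we may assume that $\eta$ is smaller than a suitable absolute constant.

*Step 1: infinitesimal variations of $A$.* For a unit vector $v$, compare $A$ with $(\mathrm{Id}-t\,v\otimes v)A$, where $t\ge0$. Since the maximizer defining $F$ is unique, the right derivative at $t=0$ of the minimized expression is $\tau-\mathbb E\langle X,v\rangle\langle\theta,v\rangle$. This derivative is non-negative. With $\bar D=\mathbb ED=\mathbb E\,X\otimes g$, we obtain

$$\langle\bar Dv,v\rangle-\sigma^{-1}\,\mathbb E\langle X,v\rangle^2\le\tau. \tag{4.5}$$

The function $\langle X,v\rangle$ has mean zero, gradient $Dv$, and first Hermite component $\langle\bar Dv,g\rangle$. Thus (2.3) and (4.1) give

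$$2\,\mathbb E\langle X,v\rangle^2-|\bar Dv|^2\le\mathbb E|Dv|^2\le\sigma\langle\bar Dv,v\rangle.$$

Combining this with (4.5), we see that every eigenvalue $\mu\in[0,\sigma]$ of $\bar D$ satisfies $\mu(1-\mu/\sigma)\le2\tau$.

Let $E$ be spanned by the eigenvectors with $\mu>\sigma/2$. Let $d=\dim E$, and let $P$ and $Q$ be the orthogonal projections onto $E$ and $E^\perp$. The eigenvalues on $E^\perp$ are at most $4\tau$, while those on $E$ satisfy $1-\mu/\sigma\le4\eta$. We apply the Poincaré inequality to $X$ and to $\theta$, whose Jacobian $\mathrm{Id}-D/\sigma$ lies between $0$ and $\mathrm{Id}$. Together with $\mathbb E\langle X,v\rangle^2\ge|\bar Dv|^2$, this gives

$$\mathbb E\langle X,v\rangle^2\le4\sigma\tau\quad\text{for unit }v\in E^\perp, \tag{4.6}$$

$$\sigma^2d/4\le\mathbb E|PX|^2\le\sigma^2d,\qquad\qquad\mathbb E|P\theta|^2\le4\eta d. \tag{4.7}$$

*Step 2: the subspace $E$ is small.* We claim that

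$$\sigma d\le C\eta^{1/4}w. \tag{4.8}$$

Assume $d\ge1$. Let $s=\eta^{1/3}$ and $A'=(Q+sP)A$. For $y\in L$, concavity and then (4.1) give

$$\begin{aligned}
\langle x,Qy\rangle-\frac{|Qy|^2}{2\sigma}
&\le\langle x,QX\rangle-\frac{|QX|^2}{2\sigma}+\langle Q\theta,y-X\rangle\\
&\le\langle x,QX\rangle-\frac{|QX|^2}{2\sigma}+\langle P\theta,X-y\rangle\\
&=F(x)-\frac{|PX|^2}{2\sigma}-\langle P\theta,y\rangle .
\end{aligned}$$

With $z=sPy$, we have $-\langle P\theta,y\rangle\le\sigma|P\theta|^2/s^2+|z|^2/(4\sigma)$. Adding $\langle x,z\rangle-|z|^2/(2\sigma)$ and maximizing over $y$, we find

$$F_{A'K,\sigma}\le F-\frac{|PX|^2}{2\sigma}+\frac{\sigma|P\theta|^2}{s^2}+G,\qquad G(x)=\max_{z\in sPL}\Big(\langle x,z\rangle-\frac{|z|^2}{4\sigma}\Big).$$

Passing from $A$ to $A'$ raises the determinant term by $\tau d\ln(1/s)$. The minimality of $A$ and (4.7) therefore imply, for small $\eta$,

$$\mathbb EG\ge\sigma d\Big(\frac18-4\eta^{1/3}-\eta\ln\frac1s\Big)\ge\frac{\sigma d}{16}. \tag{4.9}$$

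Let $k=\lceil d/128\rceil$ and $r=s\,e_k(K)$. Cover $sPL$ by at most $2^{k-1}$ balls of radius $r$ with centers $z_i\in E$. If $|z-z_i|\le r$, then $|z|^2\ge|z_i|^2/2-r^2$. Hence

$$G(g)\le\max_i\zeta_i+r|Pg|+\frac{r^2}{4\sigma},\qquad\text{where}\quad\zeta_i=\langle g,z_i\rangle-\frac{|z_i|^2}{8\sigma}.$$

Since $\mathbb E\exp(\zeta_i/(4\sigma))=1$, Jensen's inequality gives

$$\mathbb E\max_i\zeta_i\le4\sigma(k-1)\le\sigma d/32.$$

By (4.9), $r\sqrt d+r^2/(4\sigma)\ge\sigma d/32$, which forces $r\ge\sigma\sqrt d/64$. Using (4.4), we conclude that

$$\sigma d\le64\,s\sqrt d\,e_k(K)\le C\eta^{1/3}w\ln(en/d).$$

This proves (4.8) when $d\ge\eta^2n$. For smaller $d$ we simply have $\sigma d\le\eta w$.

*Step 3: application of Theorem 3.1.* Let $f$ be the function on $E^\perp$ obtained by averaging $F$ over $E$. It is convex with Lipschitz gradient. By (4.6), its derivatives in unit directions have $L_2$-norm at most $2\sqrt{\sigma\tau}$. By (4.3),

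$$\operatorname{Var}f\le\operatorname{Var}F\le\delta^2\le2\sigma w,\qquad\mathbb E\Delta f\le2w.$$

Theorem 3.1 now gives $V(f)\le3\eta^{1/4}\sigma w$.

The Poincaré inequality on $E$ gives $\|F-f\|_2^2\le\mathbb E|PX|^2\le\sigma^2d$. Thus, by (4.8),

$$V(F)\le2V(f)+2\|F-f\|_2^2\le C\eta^{1/4}\sigma w .$$

Finally, $F$ is even and $X=\nabla F$, so

$$\|X_{<q}\|_2^2=\sum_{2\le j\le q}j\,\|F^{(j)}\|_2^2\le32^q\,V(F).$$

Since $(\ln32)/28<1/8$, we have $32^q\le32\,\eta^{-1/8}$, and the theorem follows. □

## 5 Improving Dudley's inequality

We come to the main inequality of the paper.

**Theorem 5.1** *For every convex body $K\subset\mathbb R^n$,*

$$\ell_{\min}(K)\le C\sum_{k=1}^n\frac{e_k(K)}{\sqrt k\,\ln(en/k)}.$$

**Remark.** The two sides have the same order for $B_2^n$, for the polytope of Section 7, and for $B_1^n$. In the last case both are of order $\sqrt{\ln n}$, whereas the sum in (1.1) is of order $(\ln n)^{3/2}$.

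Kur, Putterman and Rakhlin [KPR] bounded the variance of a metric projection by metric entropy (see also [PZ]). The next lemma shows that in degrees at least $q$ such a bound improves by a factor $q$. Its proof uses a convex skeleton, in the sense of [MSz] and [LMPT].

**Lemma 5.2** *Let $L\subset\mathbb R^n$ be a symmetric convex body, $\sigma>0$, $X=\Pi_L(\sigma g)$ and $\delta=\|X\|_2$. Let $k,q\ge1$ be integers. If $\delta>8e_k(L)$, then*

$$\delta\le2\|X_{<q}\|_2+2\sigma+\frac{4\sigma\sqrt k}q .$$

**Proof:** Choose a maximal subset of $L\cap\delta B_2^n$ whose mutual distances exceed $\delta/4$, and let $T$ be its convex hull. The subset has at most $N(L,\frac\delta8B_2^n)\le2^{k-1}$ points. The usual bound for a maximum of Gaussian variables gives $\mathbb Eh_T(g)\le2\delta\sqrt k$.

Since $0\in L$, we have

$$\operatorname{dist}(X,T)\le\delta/4+(|X|-\delta)_+ .$$

The function $|X|$ is $\sigma$-Lipschitz and has mean at most $\delta$. So the last term has $L_2$-norm at most $\sigma$.

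Convolve $\Pi_T$ with a smooth probability density supported in $\alpha B_2^n$. The resulting smooth map $\pi$ takes values in $T$, differs from $\Pi_T$ by at most $\alpha$, and has a symmetric Jacobian with spectrum in $[0,1]$. Put $Y=\pi(X)$. Then

$$\|X-Y\|_2\le\delta/4+\sigma+\alpha .$$

The Jacobian of $Y$ is $ZD$, where $Z=(\nabla\pi)(X)$ and $D=\nabla X$. As $0\le Z\le\mathrm{Id}$ and $0\le D\le\sigma\,\mathrm{Id}$,

$$\|ZD\|_{HS}^2=\operatorname{tr}(Z^2D^2)\le\operatorname{tr}(ZD^2)\le\sigma\operatorname{tr}(ZD).$$

Integration by parts gives $\mathbb E\operatorname{tr}(ZD)=\mathbb E\langle g,Y\rangle\le2\delta\sqrt k$. By (2.3),

$$\|Y_{\ge q}\|_2\le\Big(\frac{2\sigma\delta\sqrt k}q\Big)^{1/2}\le\frac\delta4+\frac{2\sigma\sqrt k}q .$$

Insert these estimates into $\delta\le\|X_{<q}\|_2+\|X-Y\|_2+\|Y_{\ge q}\|_2$ and let $\alpha\to0$. □

Under assumption (4.4), only large indices are needed in Theorem 5.1.

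**Theorem 5.3** *Let $0<\varepsilon\le1/2$, and let $K\subset\mathbb R^n$ be a symmetric convex body satisfying (4.4) with $w=\ell_{\min}(K)$. Then*

$$\ell_{\min}(K)\le C_\varepsilon\sum_{n^{1-\varepsilon}\le k\le n}\frac{e_k(K)}{\sqrt k\,\ln(en/k)}.$$

**Proof:** We use the notation of Section 4 and write $e_k=e_k(K)$. By (2.1) we may assume that $n$ is large in terms of $\varepsilon$.

*Step 1: choice of the interval of integration.* Let $a=\frac14(\varepsilon/4)^{28}$. We show that there is $\sigma_1$ with

$$\sigma_1\le\tau n^{\varepsilon/2}\qquad\text{and}\qquad aw\le W(\sigma_1)\le w. \tag{5.1}$$

By (4.4), $R(K)^2/w\le C_0^2w\ln^2(en)\le\tau n^2$. Lemma 4.1 therefore provides $\sigma_2\le\tau n^2$ with $W(\sigma_2)=w/2$. If $\sigma_2\le\tau n^{\varepsilon/2}$, take $\sigma_1=\sigma_2$.

Otherwise take $\sigma_1=\tau n^{\varepsilon/2}$, and put $u(t)=W(\tau e^t)$ and $t_i=\ln(\sigma_i/\tau)$. By (2.3) and (4.3), $\|X_{\ge q}\|_2^2\le2\sigma W(\sigma)/q$. Together with (4.2) and Theorem 4.2, this gives

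$$u'(t)\le Cw\,e^{-t/8}+\frac{28}t\,u(t)$$

for almost all $t\in[t_1,t_2]$. Integrating the derivative of $t^{-28}u(t)$, we obtain

$$u(t_1)\ge(t_1/t_2)^{28}\,\frac w2-Cw\,n^{-\varepsilon/16}.$$

Since $t_1/t_2\ge\varepsilon/4$, this proves (5.1) for large $n$.

*Step 2: a bound for the derivative.* Let $m=n^{1-\varepsilon}$, and let $\Lambda\ge1$ be a parameter. Define $q=q(\sigma)$ as in Theorem 4.2 when $\sigma\ge\Lambda\tau$, and set $q=1$ otherwise. In the latter case $X_{<q}=\mathbb EX=0$. We claim that, for $0<\sigma\le\sigma_1$,

$$\frac{\delta^2}\sigma\le Cw\Big(\frac\tau\sigma\Big)^{1/8}\mathbf 1_{\{\sigma\ge\Lambda\tau\}}+C\sigma m+C\sum_{m\le k\le n}\frac1k\min\Big\{\frac{e_k^2}\sigma,\frac{\sigma k}{q^2}\Big\}. \tag{5.2}$$

If $\delta\le4\|X_{<q}\|_2$, this follows from Theorem 4.2. Suppose the contrary, and define $p$ by

$$\frac{\delta^2}\sigma=\frac{144\,\sigma p}{q^2}.$$

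If $p\le2m$, the second term in (5.2) suffices, so let $p>2m$. We have $\delta^2\le\sigma^2n\min\{1,2\tau/\sigma\}$, and $q^2\le\sigma/\tau$ whenever $q>1$. Hence $p\le n$.

Since $n$ is large, $q\le1+\ln n\le\sqrt m$. If $k\ge m$ and $\delta>8e_k$, then Lemma 5.2, applied to $L=AK$, gives $\delta\le12\sigma\sqrt k/q$, that is, $k\ge p$. Consequently every integer $k\in[p/2,p)$ satisfies $\delta\le8e_k$, and so

$$\frac{\delta^2}\sigma\le C\min\Big\{\frac{e_k^2}\sigma,\frac{\sigma k}{q^2}\Big\}.$$

The reciprocals of these integers add up to at least $1/4$. This proves (5.2).

*Step 3: integration.* Integrate (5.2) against $d\sigma/\sigma$ over $(0,\sigma_1)$. By (4.2) and (5.1),

$$aw\le Cw\big(\Lambda^{-1/8}+n^{-\varepsilon/2}\big)+C\sum_{m\le k\le n}\frac{I_k}k,\qquad I_k=\int_0^\infty\min\Big\{\frac{e_k^2}\sigma,\frac{\sigma k}{q(\sigma)^2}\Big\}\frac{d\sigma}\sigma .$$

We use the identity $\int_0^\infty\min\{\alpha/\sigma,\beta\sigma\}\,d\sigma/\sigma=2\sqrt{\alpha\beta}$. If $k\ge n/\Lambda^2$, it gives

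$$I_k\le2\sqrt k\,e_k\le2\ln(e\Lambda^2)\,\frac{\sqrt k\,e_k}{\ln(en/k)}.$$

If $k<n/\Lambda^2$, split the integral at $\tau\sqrt{n/k}$, which exceeds $\Lambda\tau$. Beyond this point

$$q\ge\max\Big\{1,\frac{\ln(n/k)}{56}\Big\}\ge\frac{\ln(en/k)}{57},$$

so that

$$I_k\le w\sqrt{\frac kn}+114\,\frac{\sqrt k\,e_k}{\ln(en/k)}.$$

Since $\sum_{k<n/\Lambda^2}(kn)^{-1/2}\le2/\Lambda$, we arrive at

$$aw\le Cw\big(\Lambda^{-1/8}+n^{-\varepsilon/2}\big)+C\ln(e\Lambda)\sum_{m\le k\le n}\frac{e_k}{\sqrt k\,\ln(en/k)}.$$

For $\Lambda$ and $n$ large in terms of $\varepsilon$, the first term on the right is at most $aw/2$. □

**Proof of Theorem 5.1:** Let $K$ be symmetric. If (4.4) holds, apply Theorem 5.3 with $\varepsilon=1/2$. If it fails for some $k$, then

$$\sum_{k/2\le j\le k}\frac{e_j(K)}{\sqrt j\,\ln(en/j)}\ge\frac{\sqrt k\,e_k(K)}{4\ln(en/k)}\ge\frac14\,\ell_{\min}(K).$$

For general $K$, apply the symmetric case to $K-K$. We have

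$$\ell_{\min}(K-K)=2\,\ell_{\min}(K),\qquad e_j(K-K)\le2\,e_{\lceil j/2\rceil}(K).$$

It remains to note that the weight $1/(\sqrt j\,\ln(en/j))$ is at most twice the weight with index $\lceil j/2\rceil$. □

## 6 Reversing Sudakov's inequality

We now derive lower bounds for covering numbers and for diameters of sections.

**Theorem 6.1** *Let $n\ge3$ and let $K\subset\mathbb R^n$ be a convex body. Then*

$$\ell_{\min}(K)\le C\,(\ln\ln n)\,S(K).$$

*Moreover, if $K$ is symmetric and in minimal mean width position, then for every $0<\varepsilon\le1/2$ there is an integer $k\in[n^{1-\varepsilon},n]$ such that*

$$e_k(K)\ge\frac{c_\varepsilon}{\ln\ln n}\,\frac{\ell^*(K)}{\sqrt k}. \tag{6.1}$$

**Remarks.** 1. Under the assumptions of the second part, let $t$ be one half of the right side of (6.1). Then $N(K,tB_2^n)>2^{k-1}$, and hence

$$N(K,tB_2^n)\ge\exp\Big(\frac{c_\varepsilon}{(\ln\ln n)^2}\,\Big(\frac{M^*(K)}t\Big)^2n\Big).$$

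Thus a dilate of $K$ satisfies the sharpness hypothesis (3.1) of [LMPT], with a parameter of order $(\ln\ln n)^{-2}$.

2. Suppose that a convex body satisfies $N(K,tB_2^n)\le\exp(n/t^2)$ for all $t\ge1$. Then $S(K)\le C\sqrt n$, so $K$ has a volume preserving linear image with $M^*\le C\ln\ln n$.

3. The index in (6.1) cannot in general be proportional to $n$. For $B_1^n$, estimate (2.2) shows that it must satisfy $\ln(en/k)\ge c_\varepsilon\ln n/(\ln\ln n)^2$.

**Proof:** Grouping the indices according to $e^{-i-1}n<k\le e^{-i}n$, we get

$$\sum_{k=1}^n\frac1{k\ln(en/k)}\le\sum_{0\le i\le\ln n}\frac e{i+1}\le C\ln\ln n. \tag{6.2}$$

The first assertion now follows from Theorem 5.1. In minimal mean width position, (4.4) holds by Theorem 2.1. The second assertion then follows from Theorem 5.3 and (6.2). □

As in [LMPT], large covering numbers force all sections to be large. The next corollary shows that, in minimal mean width position, the lower $M^*$-estimate is attained up to $\ln\ln n$ at some polynomially large codimension.

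**Corollary 6.2** *Let $n\ge3$ and $0<\varepsilon\le1/2$. Let $K\subset\mathbb R^n$ be a symmetric convex body in minimal mean width position. There is an integer $j$ with $c_\varepsilon n^{1-\varepsilon}\le j\le n$ such that every subspace $E$ of codimension less than $j$ satisfies*

$$R(K\cap E)\ge\frac{c_\varepsilon}{\ln\ln n}\sqrt{\frac nj}\;M^*(K).$$

**Proof:** Take $k\ge n^{1-\varepsilon/2}$ from Theorem 6.1. By the first inequality of Theorem 2.2, there is $j\le k$ with

$$j\,c_j(K)\ge\frac{c_\varepsilon\sqrt k\,\ell^*(K)}{\ln\ln n}.$$

Since $k\ge j$, this gives the required bound for $c_j(K)$. The second inequality of Theorem 2.2 bounds the left side by $C\sqrt j\,\ell^*(K)$. Hence $j\ge c_\varepsilon k/(\ln\ln n)^2\ge c_\varepsilon n^{1-\varepsilon}$. □

## 7 On the sharpness of the iterated logarithm

Our example is a Minkowski sum of about $\ln\ln n$ bodies, each of Gaussian mean width at least an absolute constant. Mean widths add, but the summands carry their entropy at well separated scales.

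**Theorem 7.1** *For every $n\ge3$ there is a polytope $K\subset\mathbb R^n$, invariant under permutations and sign changes of the coordinates, such that*

$$S(K)\le C\qquad\text{and}\qquad\ell^*(K)=\ell_{\min}(K)\ge c\ln\ln n .$$

*In particular, for every $t>0$,*

$$N(K,tB_2^n)\le\exp\Big(\frac C{(\ln\ln n)^2}\,\Big(\frac{M^*(K)}t\Big)^2n\Big).$$

**Remarks.** 1. The order $\ln\ln n$ is therefore optimal in both parts of Theorem 6.1. We do not know whether it is needed in Corollary 6.2.

2. Let $\varphi$ be a positive non-increasing function on $[1,\infty)$, and suppose that

$$\ell_{\min}(K)\le\sum_{k=1}^n\varphi(n/k)\,\frac{e_k(K)}{\sqrt k}$$

for all $n$ and all symmetric convex bodies $K\subset\mathbb R^n$. The example gives $\sum_{k\le n}\varphi(n/k)/k\ge c\ln\ln n$. By (6.2), this rules out $\varphi(x)=o(1/\ln x)$. In this sense the weight in Theorem 5.1 cannot be improved.

**Proof:** Let $j_0=\lfloor\log_2\ln n\rfloor$. For $0\le j\le j_0$ put

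$$s_j=\big\lceil n\,e^{-2^j}\big\rceil,\qquad K_j=B_1^n\cap[-1/s_j,1/s_j]^n,$$

and define

$$K=\sum_{j=0}^{j_0}2^{-j/2}K_j .$$

This polytope has the required symmetries. They act irreducibly, so $K$ is in minimal mean width position.

The value $h_{K_j}(x)$ is the average of the $s_j$ largest numbers among $|x_1|,\dots,|x_n|$. Choose $s_j$ disjoint blocks of $\lfloor n/s_j\rfloor$ coordinates, and take the largest modulus in each block. Since $s_j\le2ne^{-2^j}$, we get

$$\ell^*(K_j)\ge c\sqrt{\ln(en/s_j)}\ge c\,2^{j/2}.$$

Therefore $\ell^*(K)\ge c(j_0+1)\ge c\ln\ln n$.

Now fix $k\le n$ and let $h=\ln(en/k)$. The summands with $2^j\ge h$ add up to a subset of $Ch^{-1/2}B_1^n$. If $2^j<h$, then

$$R(K_j)\le s_j^{-1/2}\le(e^h/n)^{1/2}=\sqrt{e/k}.$$

Thus

$$K\subset\frac C{\sqrt h}\,B_1^n+\frac C{\sqrt k}\,B_2^n,$$

and (2.2) gives $e_k(K)\le C/\sqrt k$. By (2.1) the same bound holds for $k>n$, so $S(K)\le C$.

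Finally, given $t>0$, take $k=\lceil S(K)^2/t^2\rceil$. Then $e_k(K)\le t$, whence $\ln N(K,tB_2^n)\le S(K)^2/t^2$. Together with the lower bound for $\ell^*(K)$, this proves the last assertion. □

## References

[BKS] I. Benjamini, G. Kalai, O. Schramm, *Noise sensitivity of Boolean functions and applications to percolation*, Publ. Math. IHÉS 90 (1999), 5–43.

[Bi] P. Bizeul, *Optimal $MM^*$ bounds for convex bodies*, arXiv:2607.29458.

[Br] S. Brazitikos, *A quantitative reverse Hargé inequality and applications in convex geometry*, arXiv:2612.43060.

[C] B. Carl, *Entropy numbers, s-numbers, and eigenvalue problems*, J. Funct. Anal. 41 (1981), 290–306.

[DNS] A. De, S. Nadimpalli, R. A. Servedio, *Convex influences*, Innovations in Theoretical Computer Science (ITCS), 2022.

[DSTW] I. Diakonikolas, R. A. Servedio, L.-Y. Tan, A. Wan, *A regularity lemma, and low-weight approximators, for low-degree polynomial threshold functions*, IEEE Conference on Computational Complexity, 2010.

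[GM] A. A. Giannopoulos, V. D. Milman, *Extremal problems and isotropic positions of convex bodies*, Israel J. Math. 117 (2000), 29–60.

[KPR] G. Kur, E. Putterman, A. Rakhlin, *On the variance, admissibility, and stability of empirical risk minimization*, Advances in Neural Information Processing Systems 36, 2023.

[LMPT] A. E. Litvak, V. D. Milman, A. Pajor, N. Tomczak-Jaegermann, *On the Euclidean metric entropy of convex bodies*, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1910, Springer, 2007, 221–235.

[MPS] E. Markessinis, G. Paouris, Ch. Saroglou, *Comparing the M-position with some classical positions of convex bodies*, Math. Proc. Cambridge Philos. Soc. 152 (2012), 131–152.

[MSz] V. D. Milman, S. J. Szarek, *A geometric lemma and duality of entropy numbers*, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1745, Springer, 2000, 191–222.

[PT] A. Pajor, N. Tomczak-Jaegermann, *Subspaces of small codimension of finite-dimensional Banach spaces*, Proc. Amer. Math. Soc. 97 (1986), 637–642.

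[PP] G. Paouris, R. Pathak, *Optimal mean width and metric entropy estimates for convex bodies*, arXiv:2607.29522.

[PTV] G. Paouris, K. Tikhomirov, P. Valettas, *Hypercontractivity and lower deviation estimates in normed spaces*, Ann. Probab. 50 (2022), 688–734.

[PZ] R. Pathak, N. Zhivotovskiy, *Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes*, arXiv:2603.02714.

[P] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989.

[Q] M. Queyranne, *Minimizing symmetric submodular functions*, Math. Programming 82 (1998), 3–12.

[Sch] C. Schütt, *Entropy numbers of diagonal operators between symmetric Banach spaces*, J. Approx. Theory 40 (1984), 121–128.

[Ta] M. Talagrand, *On Russo's approximate zero-one law*, Ann. Probab. 22 (1994), 1576–1587.

[Ti] K. Tikhomirov, *Superconcentration, and randomized Dvoretzky's theorem for spaces with 1-unconditional bases*, J. Funct. Anal. 274 (2018), 121–151.
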